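\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fmax}{F_{\max}}

\title{Optimal Rates for Cyclic Forgetting with Convex Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of continual learning of \citet{evron22,evron23}, a learner visits $T$ tasks in cyclic order and fits each one by projecting its parameters onto that task's solution set. Forgetting is the average squared distance from the current parameters to the $T$ solution sets. For linear regression these sets are affine, and spectral arguments show that forgetting after $k$ steps is $O(T^3/k)$. For linear classification they are polyhedra and the updates are nonlinear. There, the best bound independent of the dimension and the margin has been $O(T^2/\sqrt k)$, and the correct order has been unknown for every $T\ge3$. We prove that forgetting is at most $T^3/k$ for arbitrary closed convex tasks with a common solution at distance one. We also construct classification tasks that match this bound, so the worst case is $\Theta(\min\{1,T^3/k\})$.

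The main step is to show that the $n$-th pass of cyclic projections moves the iterate by $O(T/n)$, where the classical estimate has order $n^{-1/2}$. The argument extends to tasks with no common solution, and to gradient and proximal steps on convex losses. It gives an $O(1/k)$ last-iterate rate for incremental gradient descent on $\beta$-smooth losses with a common minimizer, at every step size below $2/\beta$. Without a common minimizer, it removes the logarithm from the constant-step last-iterate bounds of \citet{liu-zhou} and \citet{cai-diakonikolas}.
\end{abstract}

\tableofcontents

\section{Problem Setup}\label{sec:setup}
A learner holds a parameter vector in a real Hilbert space and faces $T\ge2$ tasks. Task $t$ is described by its set of solutions $C_t$, which is nonempty, closed and convex. We write $P_t$ for the nearest-point projection onto $C_t$. The tasks arrive in the order $1,2,\ldots,T,1,2,\ldots$, and the learner makes the smallest change that solves the current one:
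\begin{equation}\label{eq:projection}
w_k=P_{t(k)}w_{k-1},\qquad t(k)\in\{1,\ldots,T\},\quad t(k)\equiv k \pmod T .
\end{equation}
This is the method of cyclic projections \citep{bregman}. Solving one task can undo the others, and we measure this effect by the average and the maximal \emph{forgetting},
\begin{equation*}
F(w)=\frac1T\sum_{t=1}^T\dist(w,C_t)^2,\qquad \Fmax(w)=\max_{1\le t\le T}\dist(w,C_t)^2 .
\end{equation*}
We want bounds on the current iterate $w_k$, since this is the model that the learner actually holds.

When every $C_t$ is the solution set of a linear system, \eqref{eq:projection} is \emph{continual linear regression} \citep{evron22}. In \emph{continual linear classification}, task $t$ is a finite labelled sample $S_t$, the learner starts at $w_0=0$, and
\begin{equation}\label{eq:classification}
C_t=\{w\colon y\ip{a}{w}\ge1\text{ for all }(a,y)\in S_t\}.
\end{equation}
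\citet{evron23} derive these dynamics as the limit of weakly regularized training on separable data. The tasks are \emph{jointly separable} if the sets \eqref{eq:classification} have a common point. In this work we determine the worst-case forgetting on such tasks, and then extend the analysis to other update rules.

\section{Main Results}
\paragraph{Passes.} Pass $n$ consists of the steps $(n-1)T+1,\ldots,nT$. We write $x_n=w_{nT}$ for the iterate at its end, with $x_0=w_0$, and call $v_n=x_{n-1}-x_n$ the \emph{displacement} of the pass. None of our upper bounds depends on the dimension, on a margin, or on any regularity of the sets. We group the results by the type of task.

\subsection{Continual Linear Classification}
Suppose that the tasks have a common solution $w^\star$, and let $R=\norm{w_0-w^\star}$. For regression, \citet{evron22} placed the worst-case forgetting between $\Omega(T^2R^2/k)$ and $O(T^2R^2/\sqrt k)$. \citet{swartworth} improved the upper bound to $O(T^3R^2/k)$; see also \citet{reich-zalas}. The improvement rests on the numerical range of a product of linear projections, which has no direct meaning for the sets \eqref{eq:classification}.

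For convex tasks, \citet{evron23} proved $O(R^2/k)$ when $T=2$ and $O(T^2R^2/\sqrt k)$ when $T\ge3$. They also gave exponential rates, which become vacuous as the margin tends to zero. Recent work improves the rates for \emph{random} orderings of convex tasks \citep{evron25,schliserman-koren}, but to our knowledge the cyclic bound has not been improved. Our main result is the following.

\begin{theorem}[Forgetting with convex tasks]\label{thm:main}
Let $w^\star\in C_1\cap\cdots\cap C_T$ and $R=\norm{w_0-w^\star}$. For every $n\ge1$ and $k=nT$,
\begin{equation*}
\norm{v_n}\le\frac{TR}{n}\qquad\text{and}\qquad F(w_k)\le\Fmax(w_k)\le\frac{T^3R^2}{k}.
\end{equation*}
For arbitrary $k\ge T$, we have $\Fmax(w_k)\le T^2R^2/\lfloor k/T\rfloor$.
\end{theorem}

The bound $\Fmax(w_k)\le R^2$ always holds, because projections do not increase the distance to $w^\star$. Together, these two bounds are optimal in both $T$ and $k$.

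\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $T\ge10$, $n\ge1$ and $k=nT$, there are $T$ jointly separable classification tasks in dimension at most $2T$, with minimum-norm common solution $w^\star$, such that
\begin{equation*}
F(w_k)\ge c\,\min\Bigl\{1,\frac{T^3}{k}\Bigr\}\norm{w^\star}^2 .
\end{equation*}
\end{theorem}

\subsection{Tasks without a Common Solution}
The guarantee persists when the tasks can only be solved together approximately.

\begin{theorem}[Arbitrary convex tasks]\label{thm:agnostic}
Let $u$ be any vector and $R=\norm{w_0-u}$. For every $n\ge1$ and $k=nT$,
\begin{equation*}
\norm{v_n}^2\le\frac{2T^2R^2}{n^2}+\frac{4T^3F(u)}{n}
\qquad\text{and}\qquad
\Fmax(w_k)\le\frac{6T^3R^2}{k}+14\,T^3F(u).
\end{equation*}
\end{theorem}

The statement $v_n\to0$ for arbitrary closed convex sets is the zero displacement conjecture of \citet{bbl}, proved by \citet{bauschke}. \citet{kohlenbach} extracted from that proof a polynomial bound on the number of passes needed to reach $\norm{v_n}\le\varepsilon$. Theorem~\ref{thm:agnostic} lowers the bound to $O(1/\varepsilon^2)$ with an elementary proof. We do not claim that the coefficients of $F(u)$ are optimal.

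\subsection{General Convex Loss}
Now let task $t$ be a convex, $\beta$-smooth loss $f_t$, and let $f=\frac1T\sum_tf_t$. The learner runs incremental gradient descent with a constant step size $0<\eta<2/\beta$,
\begin{equation}\label{eq:gradient}
w_k=w_{k-1}-\eta\nabla f_{t(k)}(w_{k-1}).
\end{equation}
Taking $f_t=\frac12\dist(\cdot,C_t)^2$ and $\eta=\beta=1$ recovers \eqref{eq:projection}. The role of $T$ is now played by
\begin{equation*}
\kappa=\frac{T\eta\beta}{2-\eta\beta}.
\end{equation*}

\begin{theorem}[Losses with a common minimizer]\label{thm:interpolation}
Suppose that $w^\star$ minimizes every $f_t$, and let $R=\norm{w_0-w^\star}$. For every $0<\eta<2/\beta$, $n\ge1$ and $k=nT$,
\begin{equation*}
\norm{v_n}\le\frac{\sqrt2\,(1+\kappa)R}{n}
\qquad\text{and}\qquad
f(w_k)-f(w^\star)\le\frac{\sqrt2\,(1+\kappa)^3R^2}{\eta k}.
\end{equation*}
\end{theorem}

At $\eta=1/\beta$ this gives $O(\beta T^3R^2/k)$, which is optimal by Theorem~\ref{thm:lower}. Sections~\ref{sec:cycles} and~\ref{sec:regularized} apply it to limit cycles and to regularized continual learning.

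\begin{theorem}[Losses without a common minimizer]\label{thm:noisy}
Suppose that $w^\star$ minimizes $f$. Let $R=\norm{w_0-w^\star}$ and $\sigma^2=\frac1T\sum_t\norm{\nabla f_t(w^\star)}^2$. For every $0<\eta\le1/(4\beta T)$, $n\ge1$ and $k=nT$,
\begin{equation*}
f(w_k)-f(w^\star)\le\frac{4R^2}{\eta k}+10\,\beta\eta^2T^2\sigma^2 .
\end{equation*}
\end{theorem}

Up to constants, this is the bound of \citet{mkr} for the \emph{average} of the iterates. For the last iterate with a constant step size, \citet{liu-zhou} and \citet{cai-diakonikolas} obtained it up to logarithmic factors in $n$. All three works use step sizes of order at most $1/(\beta T)$, so they do not cover Theorem~\ref{thm:main} or the larger steps in Theorem~\ref{thm:interpolation}.

\section{Overall proof technique}\label{sec:outline}
Let $z_{n,t}=w_{(n-1)T+t}$ for $0\le t\le T$ be the points visited in pass $n$, and let $g_{n,t}=z_{n,t-1}-z_{n,t}$ be its steps, so that $v_n=\sum_{t=1}^Tg_{n,t}$. We track three scalars,
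\begin{equation*}
V_n=\norm{v_n}^2,\qquad e_n=\sum_{t=1}^T\norm{g_{n,t}}^2,\qquad r_n=\norm{x_n-w^\star},
\end{equation*}
and call $e_n$ the \emph{energy} of the pass. Expanding a square and applying Cauchy--Schwarz give, for any update rule,
\begin{equation}\label{eq:elementary}
r_n^2-r_{n+1}^2\le2r_n\norm{v_{n+1}},
\qquad
\norm{z_{n,t}-z_{n,s}}^2\le|t-s|\,e_n .
\end{equation}
In particular, $V_n\le Te_n$. The first four steps below prove Theorem~\ref{thm:main}, and the fifth gives the extensions.

\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item Projections satisfy $e_n\le r_{n-1}^2-r_n^2$, so the total energy is at most $R^2$. By \eqref{eq:elementary}, the forgetting at $x_n$ is at most $Te_{n+1}\le2TR\norm{v_{n+1}}$. It is therefore enough to bound the displacement.

\item The sequence $V_n$ is nonincreasing and $V_n\le Te_n$, which gives $\norm{v_n}\le R\sqrt{T/n}$. This recovers the known $O(T^2R^2/\sqrt k)$ bound. The weak link is $V_n\le Te_n$, which allows the steps of a pass to point in the same direction.

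\item We show that the steps must nearly cancel whenever $V_n$ decreases slowly. We test each projection in pass $n+1$ against the point that the \emph{same task} produced in pass $n$. Lemma~\ref{lem:two-pass} obtains
\begin{equation*}
V_{n+1}^2\le\binom T2\,e_{n+1}\,(V_n-V_{n+1}).
\end{equation*}

\item Lemma~\ref{lem:potential} turns this inequality into $n(n+1)V_n\le T^2(e_1+\cdots+e_n)$. With the first step, this gives $\norm{v_n}\le TR/n$.

\item Steps 3 and 4 do not use a common solution, so Theorem~\ref{thm:agnostic} only needs a new bound on the energy. For gradient steps, the inequality of Step 3 acquires a difference of loss values. After summation, this term controls the loss of the last pass.
\end{enumerate}

Step 3 is a nonlinear counterpart of the sector condition used for products of linear projections \citep{delyon,badea-seifert,swartworth}, and is related to the angle-boundedness of subdifferentials \citep{baillon-haddad}. The weights in Step 4 follow the classical potential for the gradient flow of a single convex function \citep{brezis} and its discrete versions \citep{taylor-bach}. What is new is that such a potential applies to a whole pass, which need not be a gradient or proximal step on any function.

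\section{Cyclic Projections}\label{sec:projections}
In this section the iterates follow \eqref{eq:projection}. We use two standard properties of the projection $P$ onto a closed convex set $C$ \citep[Chapters 3 and 4]{bauschke-combettes}. For all $x,y$ and all $c\in C$,
\begin{align}
\ip{x-Px}{c-Px}&\le0,\label{eq:obtuse}\\
\norm{Px-Py}^2+\norm{(x-Px)-(y-Py)}^2&\le\norm{x-y}^2.\label{eq:firm}
\end{align}

\subsection{Comparing consecutive passes}
Fix $n\ge1$. Write $z_t,g_t$ for the points and steps of pass $n$, and $z'_t,g'_t$ for those of pass $n+1$. Define
\begin{equation*}
d_t=z_t-z'_t,\qquad \delta_t=d_{t-1}-d_t=g_t-g'_t .
\end{equation*}
The second pass starts where the first one ends. Hence
\begin{equation}\label{eq:endpoints}
d_0=v_n,\qquad d_T=v_{n+1}=\sum_{t=1}^Tg'_t,\qquad d_t-d_T=\sum_{s>t}\delta_s .
\end{equation}
For any set $I$ of index pairs, Cauchy--Schwarz also gives
\begin{equation}\label{eq:pairs}
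\sum_{(t,s)\in I}\norm{g'_t}\,\norm{\delta_s}
\le\Bigl(|I|\;e_{n+1}\sum_{s=1}^T\norm{\delta_s}^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}[Two-pass inequality]\label{lem:two-pass}
For arbitrary nonempty closed convex sets and every $n\ge1$, we have $V_{n+1}\le V_n$ and
\begin{equation*}
V_{n+1}\le\sqrt{\tbinom T2\,e_{n+1}\,(V_n-V_{n+1})}.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:firm}, $\norm{\delta_t}^2\le\norm{d_{t-1}}^2-\norm{d_t}^2$. Summing over $t$ and using \eqref{eq:endpoints},
\begin{equation}\label{eq:delta-sum}
\sum_{t=1}^T\norm{\delta_t}^2\le V_n-V_{n+1},
\end{equation}
which proves the first claim. Next apply \eqref{eq:obtuse} to $C_t$, with $x=z'_{t-1}$ and $c=z_t\in C_t$. This gives $\ip{g'_t}{d_t}\le0$. Therefore, by \eqref{eq:endpoints},
\begin{equation*}
V_{n+1}=\sum_t\ip{g'_t}{d_T}
=\sum_t\ip{g'_t}{d_t}-\sum_{t<s}\ip{g'_t}{\delta_s}
\le\sum_{t<s}\norm{g'_t}\,\norm{\delta_s}.
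\end{equation*}
The second claim follows from \eqref{eq:pairs} and \eqref{eq:delta-sum}.
\end{proof}

\subsection{Summing over passes}
We state the next lemma with an additional sequence $\Phi_n$. It is zero in this section, and will record loss values in Section~\ref{sec:losses}.

\begin{lemma}[Potential bound]\label{lem:potential}
Let $V_1\ge V_2\ge\cdots\ge0$, $e_n\ge0$, $\Phi_n\in\R$ and $B\ge0$ satisfy, for every $n\ge1$,
\begin{equation}\label{eq:recursion}
V_{n+1}\le\Phi_n-\Phi_{n+1}+\sqrt{B\,e_{n+1}(V_n-V_{n+1})}.
\end{equation}
Then, for every $n\ge1$,
\begin{equation}\label{eq:potential}
n(n+1)V_n+2(n+1)\Phi_n\le2V_1+4\Phi_1+2\sum_{i=2}^n(\Phi_i+Be_i).
\end{equation}
\end{lemma}

\begin{proof}
By the AM--GM inequality,
\begin{equation*}
2(n+1)\sqrt{B\,e_{n+1}(V_n-V_{n+1})}\le n(n+1)(V_n-V_{n+1})+\frac{n+1}{n}Be_{n+1}.
\end{equation*}
Multiply \eqref{eq:recursion} by $2(n+1)$, insert this bound, and use $\frac{n+1}{n}\le2$. Rearranging gives
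\begin{equation*}
(n+1)(n+2)V_{n+1}+2(n+2)\Phi_{n+1}\le n(n+1)V_n+2(n+1)\Phi_n+2(\Phi_{n+1}+Be_{n+1}).
\end{equation*}
Since \eqref{eq:potential} is an equality for $n=1$, the lemma follows by induction.
\end{proof}

By Lemma~\ref{lem:two-pass}, we may take $\Phi_n=0$ and $B=\binom T2$. As $2B\le T^2$ and $2V_1\le2Te_1\le T^2e_1$, we obtain for arbitrary convex tasks
\begin{equation}\label{eq:energy-displacement}
n(n+1)V_n\le T^2\sum_{i=1}^ne_i .
\end{equation}
Moreover, $z_{n+1,0}=x_n$ and $z_{n+1,t}\in C_t$, so \eqref{eq:elementary} gives
\begin{equation}\label{eq:energy-forgetting}
\Fmax(x_n)\le Te_{n+1}.
\end{equation}

\subsection{Controlling the energy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying \eqref{eq:firm} with $y=w^\star$ at each step of pass $i$ shows that $e_i\le r_{i-1}^2-r_i^2$. Hence \eqref{eq:energy-displacement} yields
\begin{equation*}
\norm{v_n}\le\frac Tn\sqrt{R^2-r_n^2}\le\frac{TR}n .
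\end{equation*}
Using \eqref{eq:elementary} and $\norm{v_{n+1}}\le\norm{v_n}$,
\begin{equation*}
e_{n+1}\le r_n^2-r_{n+1}^2\le2r_n\norm{v_n}\le\frac Tn\cdot2r_n\sqrt{R^2-r_n^2}\le\frac{TR^2}{n}.
\end{equation*}
Now \eqref{eq:energy-forgetting} gives $\Fmax(x_n)\le T^2R^2/n=T^3R^2/k$.

For arbitrary $k\ge T$, let $n=\lfloor k/T\rfloor$. The last $nT$ steps form $n$ passes over a cyclic relabelling of the tasks. They start from $w_{k-nT}$, which is within distance $R$ of $w^\star$, so the same bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
In this proof let $r_n=\norm{x_n-u}$, for which \eqref{eq:elementary} still holds. Consider a step $g=z-P_tz$. By \eqref{eq:obtuse} with $c=P_tu$,
\begin{equation*}
\ip{g}{P_tz-u}\ge\ip{g}{P_tu-u}\ge-\norm g\dist(u,C_t).
\end{equation*}
Consequently,
\begin{equation*}
\norm{z-u}^2-\norm{P_tz-u}^2=\norm g^2+2\ip{g}{P_tz-u}\ge\tfrac12\norm g^2-2\dist(u,C_t)^2 .
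\end{equation*}
Summing over pass $i$, we get
\begin{equation}\label{eq:agnostic-energy}
0\le e_i\le2(r_{i-1}^2-r_i^2)+4TF(u).
\end{equation}
Let $A_n=R^2+2nTF(u)$. Summing \eqref{eq:agnostic-energy} over $i\le n$ shows that $r_n^2\le A_n$ and $\sum_{i\le n}e_i\le2A_n$. Thus \eqref{eq:energy-displacement} gives $V_n\le2T^2A_n/n^2$, which is the first claim. By \eqref{eq:agnostic-energy}, \eqref{eq:elementary} and $\norm{v_{n+1}}\le\norm{v_n}$,
\begin{equation*}
e_{n+1}\le4r_n\norm{v_n}+4TF(u)\le\frac{4\sqrt2\,TA_n}{n}+4TF(u).
\end{equation*}
Finally, \eqref{eq:energy-forgetting} and $T\ge2$ give
\begin{equation*}
\Fmax(x_n)\le\frac{4\sqrt2\,T^2R^2}{n}+\bigl(8\sqrt2\,T^3+4T^2\bigr)F(u)\le\frac{6T^2R^2}{n}+14\,T^3F(u).\qedhere
\end{equation*}
\end{proof}

\paragraph{Tightness.} The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}. Since $\Fmax(x_n)\le2TR\norm{v_n}$ for tasks with a common solution, that theorem also shows that the displacement bound $TR/n$ is optimal up to a constant when $T\ge10$ and $n\ge T^2$.

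\section{Cyclic Descent with a Convex Loss}\label{sec:losses}
In this section the iterates follow \eqref{eq:gradient}, and we keep the notation of Sections~\ref{sec:outline} and~\ref{sec:projections}. Thus $g_{n,t}=\eta\nabla f_t(z_{n,t-1})$. Let
\begin{equation*}
\tau=\eta\beta,\qquad\theta=\frac{\tau}{2-\tau},\qquad
L_n=\eta\sum_{t=1}^T\bigl(f_t(z_{n,t-1})-f_t(w^\star)\bigr),
\end{equation*}
so that $\kappa=T\theta$. Every convex $\beta$-smooth function $\varphi$ satisfies \citep[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\frac1{2\beta}\norm{\nabla\varphi(x)-\nabla\varphi(y)}^2
\le\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}\le\frac\beta2\norm{x-y}^2 .
\end{equation}
Adding the left inequality to its copy with $x$ and $y$ exchanged gives
\begin{equation}\label{eq:cocoercive}
\ip{\nabla\varphi(x)-\nabla\varphi(y)}{x-y}\ge\frac1\beta\norm{\nabla\varphi(x)-\nabla\varphi(y)}^2 .
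\end{equation}

\begin{lemma}[Two-pass inequality for gradient steps]\label{lem:two-pass-gradient}
For $0<\tau<2$, the sequence $V_n$ is nonincreasing, and \eqref{eq:recursion} holds in each of the following cases:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Phi_n=L_n$ and $B=\theta T^2$;
\item $\Phi_n=L_n-\frac12e_n$ and $B=\frac12\tau T^2$, provided that $\tau\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cocoercive}, $\ip{\delta_t}{d_{t-1}}\ge\norm{\delta_t}^2/\tau$. Hence
\begin{equation*}
\norm{d_{t-1}}^2-\norm{d_t}^2=2\ip{\delta_t}{d_{t-1}}-\norm{\delta_t}^2\ge\norm{\delta_t}^2/\theta,
\end{equation*}
and summing over $t$ gives
\begin{equation}\label{eq:delta-sum-gradient}
\sum_t\norm{\delta_t}^2\le\theta\,(V_n-V_{n+1}).
\end{equation}
In particular, $V_n$ is nonincreasing. The left inequality in \eqref{eq:smooth} gives
\begin{equation}\label{eq:convexity-step}
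\ip{g'_t}{d_{t-1}}\le\eta\bigl(f_t(z_{t-1})-f_t(z'_{t-1})\bigr)-\frac{\norm{\delta_t}^2}{2\tau}.
\end{equation}

For (i), drop the last term of \eqref{eq:convexity-step} and use \eqref{eq:endpoints}:
\begin{equation*}
V_{n+1}=\sum_t\ip{g'_t}{d_{t-1}}-\sum_{t\le s}\ip{g'_t}{\delta_s}
\le L_n-L_{n+1}+\sum_{t\le s}\norm{g'_t}\,\norm{\delta_s}.
\end{equation*}
The last sum has at most $T^2$ terms, so \eqref{eq:pairs} and \eqref{eq:delta-sum-gradient} prove the claim.

For (ii), we have $\tau\le1$, and so
\begin{equation*}
\ip{g'_t}{\delta_t}+\frac{\norm{\delta_t}^2}{2\tau}\ge\ip{g'_t}{\delta_t}+\tfrac12\norm{\delta_t}^2=\tfrac12\bigl(\norm{g_t}^2-\norm{g'_t}^2\bigr).
\end{equation*}
Since $d_t=d_{t-1}-\delta_t$, summing \eqref{eq:convexity-step} now yields $\sum_t\ip{g'_t}{d_t}\le\Phi_n-\Phi_{n+1}$. As in Lemma~\ref{lem:two-pass},
\begin{equation*}
V_{n+1}\le\Phi_n-\Phi_{n+1}+\sum_{t<s}\norm{g'_t}\,\norm{\delta_s}.
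\end{equation*}
The last sum has at most $T^2/2$ terms and $\theta\le\tau$, so we conclude in the same way.
\end{proof}

\subsection{A Common Minimizer}
\begin{proof}[Proof of Theorem~\ref{thm:interpolation}]
Shift the losses so that $f_t(w^\star)=0$, and let $\Delta_n=r_{n-1}^2-r_n^2$. Consider a step $g=\eta\nabla f_t(z)$. As $\nabla f_t(w^\star)=0$, \eqref{eq:cocoercive} gives $\norm g^2\le\tau\ip{g}{z-w^\star}$. Thus
\begin{equation*}
\norm{z-w^\star}^2-\norm{z-g-w^\star}^2=2\ip g{z-w^\star}-\norm g^2\ge(2-\tau)\ip g{z-w^\star}.
\end{equation*}
The right side is at least $\norm g^2/\theta$. By convexity, it is also at least $(2-\tau)\eta f_t(z)$. Summing over a pass and using $1+\theta=2/(2-\tau)$,
\begin{equation}\label{eq:dissipation}
e_n\le\theta\Delta_n,\qquad 0\le2L_n\le(1+\theta)\Delta_n .
\end{equation}

Apply Lemma~\ref{lem:potential} in case (i) of Lemma~\ref{lem:two-pass-gradient}. By \eqref{eq:dissipation}, $V_1\le Te_1\le\kappa\Delta_1$. Since also $\theta\le\kappa$,
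\begin{equation*}
n(n+1)V_n\le(2+4\kappa)\Delta_1+(1+\kappa+2\kappa^2)\sum_{i=2}^n\Delta_i\le2(1+\kappa)^2(R^2-r_n^2).
\end{equation*}
This proves the displacement bound. Together with \eqref{eq:elementary}, it gives
\begin{equation}\label{eq:last-dissipation}
\Delta_{n+1}\le2r_n\norm{v_n}\le\frac{\sqrt2\,(1+\kappa)}{n}\cdot2r_n\sqrt{R^2-r_n^2}\le\frac{\sqrt2\,(1+\kappa)R^2}{n}.
\end{equation}

It remains to evaluate the losses at $x_n$. From \eqref{eq:smooth} we have $\norm{\nabla f_t(z)}^2\le2\beta f_t(z)$, and therefore
\begin{equation*}
f_t(x)\le f_t(z)+\ip{\nabla f_t(z)}{x-z}+\tfrac\beta2\norm{x-z}^2\le2f_t(z)+\beta\norm{x-z}^2 .
\end{equation*}
Take $x=x_n$ and $z=z_{n+1,t-1}$, so that $\norm{x-z}^2\le(t-1)e_{n+1}$. Averaging over $t$, and using \eqref{eq:dissipation} and $\tau T\le2\kappa$,
\begin{equation*}
f(x_n)\le\frac{2L_{n+1}}{\eta T}+\frac{\beta Te_{n+1}}2
\le\frac{(1+\theta+\kappa^2)\Delta_{n+1}}{\eta T}
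\le\frac{(1+\kappa)^2\Delta_{n+1}}{\eta T}.
\end{equation*}
Substituting \eqref{eq:last-dissipation} completes the proof.
\end{proof}

\subsection{Limit Cycles}\label{sec:cycles}
With conflicting losses, the learner may approach a periodic orbit instead of a point. The displacement decays at the same rate in this case.

\begin{corollary}\label{cor:cycles}
Let $0<\eta<2/\beta$, and suppose that a pass of \eqref{eq:gradient} started at $x^\circ$ ends at $x^\circ$. Then $\norm{v_n}\le\sqrt2\,(1+\kappa)\norm{w_0-x^\circ}/n$ for every $w_0$ and $n\ge1$.
\end{corollary}

\begin{proof}
Let $z^\circ_0,\ldots,z^\circ_T$ be the points of that pass, and define
\begin{equation*}
\widetilde f_t(y)=f_t(z^\circ_{t-1}+y)-\ip{\nabla f_t(z^\circ_{t-1})}{y}.
\end{equation*}
Each $\widetilde f_t$ is convex, $\beta$-smooth and minimized at $0$. Since $z^\circ_T=z^\circ_0$, the points $z_{n,t}-z^\circ_t$ are the iterates of \eqref{eq:gradient} for these losses, and they have the same displacements $v_n$. Now apply Theorem~\ref{thm:interpolation}.
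\end{proof}

\subsection{Regularized Continual Learning}\label{sec:regularized}
A common way to limit forgetting is to penalize the change in the parameters. For $\lambda>0$, the update is
\begin{equation}\label{eq:prox}
w_k=\argmin_w\Bigl\{f_{t(k)}(w)+\frac\lambda2\norm{w-w_{k-1}}^2\Bigr\}.
\end{equation}
The $O(1/k)$ rate holds at every regularization strength.

\begin{corollary}\label{cor:regularized}
Suppose that $w^\star$ minimizes every $f_t$, and let $R=\norm{w_0-w^\star}$. For every $\lambda>0$, $n\ge1$ and $k=nT$, the iterates \eqref{eq:prox} satisfy
\begin{equation*}
f(w_k)-f(w^\star)\le\sqrt2\,\Bigl(1+\frac{T\beta}{2\lambda+\beta}\Bigr)^3\frac{(\lambda+\beta)R^2}{k}.
\end{equation*}
\end{corollary}

\begin{proof}
Assume that $f_t(w^\star)=0$, and let $\varphi_t(x)=\min_w\{f_t(w)+\frac\lambda2\norm{w-x}^2\}$ be the Moreau envelope. It is convex and has minimum value $0$ at $w^\star$. The update \eqref{eq:prox} is a gradient step of size $1/\lambda$ on it \citep[Chapter 12]{bauschke-combettes}. The conjugate $\varphi_t^*=f_t^*+\norm\cdot^2/(2\lambda)$ is $(1/\beta+1/\lambda)$-strongly convex, so $\varphi_t$ is $\frac{\lambda\beta}{\lambda+\beta}$-smooth. Thus Theorem~\ref{thm:interpolation} applies to the envelopes, with $\eta=1/\lambda$ and $\kappa=T\beta/(2\lambda+\beta)$.

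It suffices to show that $f_t\le(1+\beta/\lambda)\varphi_t$. Let $p$ attain the minimum defining $\varphi_t(x)$, so that $\nabla f_t(p)=\lambda(x-p)$. By \eqref{eq:smooth}, $\frac\lambda2\norm{x-p}^2\le\frac\beta\lambda f_t(p)$, and
\begin{equation*}
f_t(x)\le f_t(p)+\Bigl(\lambda+\frac\beta2\Bigr)\norm{x-p}^2
\le\Bigl(1+\frac\beta\lambda\Bigr)\Bigl(f_t(p)+\frac\lambda2\norm{x-p}^2\Bigr).\qedhere
\end{equation*}
\end{proof}

\subsection{No Common Minimizer}
So far we have discarded the term $2(n+1)\Phi_n$ in \eqref{eq:potential}. Keeping it bounds the loss of the last pass directly.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
By assumption, $\tau T\le\frac14$. Define
\begin{equation*}
E_n=\eta T\bigl(f(x_n)-f(w^\star)\bigr)\ge0,\qquad
\Phi_n=L_n-\tfrac12e_n,\qquad
q_n=\tau T^2e_n,\qquad
\nu=4\beta\eta^3T^3\sigma^2 .
\end{equation*}
We first prove three inequalities for a single pass. By convexity, a step $g=\eta\nabla f_t(z)$ decreases the squared distance to $w^\star$ by at least $2\eta(f_t(z)-f_t(w^\star))-\norm g^2$. Hence
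\begin{equation}\label{eq:noisy-a}
2\Phi_n\le r_{n-1}^2-r_n^2 .
\end{equation}

Next, $x_n-z_{n,t-1}=-\sum_{s\ge t}g_{n,s}$ has squared norm at most $Te_n$. By \eqref{eq:smooth},
\begin{equation*}
\eta f_t(x_n)\le\eta f_t(z_{n,t-1})-\sum_{s\ge t}\ip{g_{n,t}}{g_{n,s}}+\tfrac12\tau Te_n .
\end{equation*}
We sum over $t$ and use $\sum_{t\le s}\ip{g_{n,t}}{g_{n,s}}=\frac12(V_n+e_n)$ to obtain
\begin{equation}\label{eq:noisy-b}
2E_n+V_n\le2\Phi_n+q_n .
\end{equation}

Third, \eqref{eq:smooth} and $\nabla f(w^\star)=0$ give $\sum_t\norm{\nabla f_t(x_n)-\nabla f_t(w^\star)}^2\le2\beta E_n/\eta$. Split each gradient as
\begin{equation*}
\nabla f_t(z_{n,t-1})=\bigl(\nabla f_t(z_{n,t-1})-\nabla f_t(x_n)\bigr)+\bigl(\nabla f_t(x_n)-\nabla f_t(w^\star)\bigr)+\nabla f_t(w^\star).
\end{equation*}
This yields $e_n\le3\tau^2T^2e_n+3(2\tau E_n+\eta^2T\sigma^2)$. Since $3\tau^2T^2\le\frac3{16}$, we get $e_n\le4(2\tau E_n+\eta^2T\sigma^2)$, and so
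\begin{equation}\label{eq:noisy-c}
q_n\le8\tau^2T^2E_n+\nu\le\tfrac12E_n+\nu .
\end{equation}

We now sum over passes. Inequalities \eqref{eq:noisy-a}--\eqref{eq:noisy-c} give $\frac32E_i\le r_{i-1}^2-r_i^2+\nu$. Therefore $\sum_{i\le n}E_i\le\frac23(R^2+n\nu)$, and by \eqref{eq:noisy-c},
\begin{equation}\label{eq:noisy-sum}
\sum_{i=1}^nq_i\le\tfrac13R^2+\tfrac43n\nu .
\end{equation}
By \eqref{eq:noisy-a}, both $2\Phi_1$ and $2\sum_{i\le n}\Phi_i$ are at most $R^2$. By \eqref{eq:noisy-b}, $V_1\le R^2+q_1$. Lemma~\ref{lem:potential}, in case (ii) of Lemma~\ref{lem:two-pass-gradient}, thus gives
\begin{equation*}
2(n+1)\Phi_n\le2V_1+2\Phi_1+2\sum_{i=1}^n\Phi_i+\sum_{i=2}^nq_i
\le4R^2+2\sum_{i=1}^nq_i
\overset{\eqref{eq:noisy-sum}}{\le}\tfrac{14}3R^2+\tfrac83n\nu .
\end{equation*}
Finally, \eqref{eq:noisy-b} and \eqref{eq:noisy-c} give $\frac32E_n\le2\Phi_n+\nu$, so
\begin{equation*}
E_n\le\frac{28R^2}{9(n+1)}+\frac{22}9\nu .
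\end{equation*}
Dividing by $\eta T$ proves the theorem.
\end{proof}

\appendix
\section{Omitted Proof for Section~\ref{sec:projections}}\label{app:lower}
We prove Theorem~\ref{thm:lower} by first building a cycle of subspaces, and then realizing it with classification tasks. Half of the cycle slowly rotates several components of the iterate, so that they line up along one direction $\psi$ at pass $n$. The other half tilts $\psi$ away and back, which causes large forgetting once the iterate points along $\psi$. Loops of complex lines were used by \citet{swartworth} to study the numerical range, and back-and-forth sequences of tasks appear in the lower bound of \citet{evron22}.

\subsection{A cycle of subspaces}
\begin{lemma}\label{lem:subspaces}
There is an absolute constant $c_0>0$ with the following property. For every even $m\ge4$ and every $n\ge1$, there are subspaces $U_1,\ldots,U_m,W_1,\ldots,W_m$ of a real Euclidean space of dimension at most $4m+2$, and a unit vector $y_0$, such that the point $y_n$ reached after $n$ passes of projections in this order satisfies
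\begin{equation*}
\sum_{s=1}^m\dist(y_n,W_s)^2\ge c_0\,m\min\Bigl\{1,\frac{m^2}n\Bigr\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $M=\min\{m,n\}$. We work in $\C^{2M+1}$, with an inner product that is linear in its first argument and an orthonormal basis $a_0,\ldots,a_{M-1},b_0,\ldots,b_{M-1},\xi$. Viewing this space as $\R^{4M+2}$ changes neither distances nor projections.

\paragraph{The rotation.} Let $\zeta=e^{2\pi i/m}$. For $0\le\phi\le\pi/m$, the chord from $1$ to $\bar\zeta$ contains a point of argument $-\phi$, whose modulus is
\begin{equation*}
\mu(\phi)=\frac{\cos(\pi/m)}{\cos(\pi/m-\phi)} .
\end{equation*}
We have $\mu(0)=1$ and $(\log\mu)'(\phi)=-\tan(\pi/m-\phi)\in[-4/m,0]$. For $0\le l<M$, let $\phi_l=\pi l/(nm)\le\pi/m$, and choose $p_l\in[0,1]$ with $1-p_l+p_l\bar\zeta=\mu(\phi_l)e^{-i\phi_l}$. Define
\begin{equation*}
u_{l,t}=\sqrt{1-p_l}\,a_l+\sqrt{p_l}\,\zeta^tb_l,\qquad
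U_t=\operatorname{span}_{\C}\{u_{l,t}\colon0\le l<M\}.
\end{equation*}
Then $u_{l,m}=u_{l,0}$, and the projection of $u_{l,t-1}$ onto $U_t$ is $(1-p_l+p_l\bar\zeta)u_{l,t}$. Projecting onto $U_1,\ldots,U_m$ in turn therefore acts on $U_0=U_m$ as the linear map
\begin{equation*}
\Lambda u_{l,0}=\rho_l\,e^{-\pi il/n}u_{l,0},\qquad\rho_l=\mu(\phi_l)^m .
\end{equation*}
The numbers $\rho_l\in(0,1]$ are nonincreasing in $l$, and $\rho_l^n\ge e^{-4\pi l/m}\ge\omega$, where $\omega=e^{-4\pi}$. Set
\begin{equation*}
\psi=\frac1{\sqrt M}\sum_lu_{l,0},\qquad y_0=\frac1{\sqrt M}\sum_l(-1)^lu_{l,0}.
\end{equation*}
The phases of $y_0$ align after $n$ rotations:
\begin{equation}\label{eq:aligned}
\ip{\Lambda^ny_0}{\psi}=\frac1M\sum_l\rho_l^n\ge\omega .
\end{equation}
For $1\le j\le n$, every partial sum of $\sum_le^{-\pi ilj/n}$ has modulus at most $1/\sin(\pi j/(2n))\le n/j$. The weights $\rho_l^j\in(0,1]$ are nonincreasing in $l$, so summation by parts gives $|\ip{\Lambda^j\psi}{\psi}|\le\min\{1,n/(Mj)\}$. Hence
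\begin{equation}\label{eq:overlaps}
\sum_{j=0}^{n-1}|\ip{\Lambda^j\psi}{\psi}|^2\le1+\int_0^\infty\min\Bigl\{1,\frac{n^2}{M^2s^2}\Bigr\}\,ds=1+\frac{2n}M\le\frac{3n}M .
\end{equation}

\paragraph{The tilt.} Let $\alpha=\frac\omega3\min\{1,\sqrt{mM/n}\}$. Checking the cases $n\le m$ and $n>m$ shows that $\alpha^2=\frac{\omega^2}9\min\{1,m^2/n\}$. For $0\le s\le m$, define
\begin{equation*}
\alpha_s=\frac\alpha m\min\{s,m-s\},\qquad
W_s=(U_0\cap\psi^\perp)\oplus\C\,(\cos\alpha_s\,\psi+\sin\alpha_s\,\xi).
\end{equation*}
Then $W_0=W_m=U_0$, and consecutive angles differ by $\alpha/m$. Projecting a vector of $U_0$ onto $W_1,\ldots,W_m$ in turn fixes its component orthogonal to $\psi$. It multiplies the component along $\psi$ by $\cos^m(\alpha/m)=1-\gamma$, where $0\le\gamma\le\alpha^2/(2m)$.

\paragraph{The two halves together.} Write $y_j$ for the point after $j$ passes, and $h_j=\ip{\Lambda y_{j-1}}{\psi}$. We have
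\begin{equation*}
y_j=\Lambda y_{j-1}-\gamma h_j\psi,\qquad
\norm{y_j}^2=\norm{\Lambda y_{j-1}}^2-\gamma(2-\gamma)|h_j|^2\le\norm{y_{j-1}}^2-\gamma|h_j|^2 .
\end{equation*}
Thus $\gamma\sum_j|h_j|^2\le1$ and $y_n=\Lambda^ny_0-\gamma\sum_{j=1}^nh_j\Lambda^{n-j}\psi$. By \eqref{eq:aligned}, \eqref{eq:overlaps} and Cauchy--Schwarz,
\begin{equation*}
|\ip{y_n}{\psi}|\ge\omega-\sqrt{\frac{3\gamma n}M}\ge\omega-\alpha\sqrt{\frac{3n}{2mM}}\ge\frac\omega2 .
\end{equation*}
Since $y_n\in U_0$, we get $\dist(y_n,W_s)=|\ip{y_n}{\psi}|\sin\alpha_s\ge\omega\alpha_s/4$. Finally, $\sum_{s=1}^m\min\{s,m-s\}^2=(m^3+2m)/12$, so
\begin{equation*}
\sum_{s=1}^m\dist(y_n,W_s)^2\ge\frac{\omega^2\alpha^2m}{192}=\frac{\omega^4}{1728}\,m\min\Bigl\{1,\frac{m^2}n\Bigr\}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $m$ be the largest even integer with $2m+2\le T$. Then $m\ge4$ and $m\ge T/4$. Take the subspaces and the vector $y_0$ from Lemma~\ref{lem:subspaces}, and append copies of $W_m$ until there are $T-2$ subspaces. This does not change the action of a pass. Add one real coordinate and write $w=(s,y)$. The dimension is at most $4m+3\le2T$.

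All of our examples have label $+1$. The first two tasks consist of the single examples $(2,2y_0)$ and $(1,0)$, so that
\begin{equation*}
C_1=\{(s,y)\colon s+\ip{y_0}{y}\ge\tfrac12\},\qquad C_2=\{(s,y)\colon s\ge1\}.
\end{equation*}
Each subspace $U$ in the list then gives one task, in the listed order. Fix $\varepsilon>0$ and a real orthonormal basis $(o_j)$ of $U^\perp\ne\{0\}$. The examples of this task are $(1,\pm o_j/\varepsilon)$, and its solution set is
\begin{equation*}
C_U^\varepsilon=\{(s,y)\colon|\ip{o_j}{y}|\le\varepsilon(s-1)\text{ for all }j\}.
\end{equation*}
The vector $w^\star=(1,0)$ solves every task, and it has minimum norm in $C_2$.

As $\varepsilon\downarrow0$, the sets $C_U^\varepsilon$ decrease to $C_U^0=[1,\infty)\times U$. Consider first the projections with these limiting sets. The first two steps take $w_0=0$ to $\frac14(1,y_0)$ and then to $(1,y_0/4)$. Every point $(1,y/4)$ with $\norm y\le1$ lies in $C_1\cap C_2$, and projecting it onto $C_U^0$ projects $y$ onto $U$. So the first two tasks never act again, and $w_{nT}=(1,y_n/4)$. By Lemma~\ref{lem:subspaces}, the forgetting for the limiting sets is at least
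\begin{equation*}
\frac{c_0m}{16T}\min\Bigl\{1,\frac{m^2}n\Bigr\}\ge\frac{c_0}{1024}\min\Bigl\{1,\frac{T^3}k\Bigr\}.
\end{equation*}

It remains to pass to a positive $\varepsilon$. For fixed $w$, the projections of $w$ onto $C_U^\varepsilon$ lie within $\dist(w,C_U^0)$ of $w$, and their limit points as $\varepsilon\downarrow0$ belong to $C_U^0$. They therefore converge to the projection onto $C_U^0$. Since projections are nonexpansive, $w_{nT}$ and its distances to the tasks converge as well. For small enough $\varepsilon$, the theorem holds with $c=c_0/2048$.
\end{proof}

\end{document}
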